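\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\bar{F}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{application}[theorem]{Application}
\newtheorem{remark}[theorem]{Remark}

\title{On the Complexity of Monopoly Pricing under Cantor-Type Distributions: Hardness, Subexponential Algorithms and Self-Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how hard it is to find the monopoly price when demand is linear and its intercept has a Cantor-type distribution. Such a distribution is built in $n$ stages, each of which places a bounded number of weighted affine copies of the remaining distribution on disjoint intervals. For rational data, the expected profit at a given price is computable in polynomial time. We show that locating an optimal price is nevertheless NP-hard, even up to a constant error, at zero cost and with three copies per stage. We give an exact algorithm that runs in time $2^{O(\sqrt n)}$ times a polynomial in the input length, and prove that the exponent $\sqrt n$ is optimal under the Exponential Time Hypothesis. If a single stage is repeated indefinitely, as in the Cantor distribution, then the set of optimal prices has dimension zero at every cost that permits a positive profit. If this stage is fixed and rational, then $b$ binary digits of the optimal profit can be computed in time $b^{O(\log b)}$ times a polynomial in the length of the cost. Finally, we show that for every continuous singular distribution on $[0,1]$, there are costs at which the \emph{mean residual life} pricing equation has uncountably many solutions.

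\medskip
\noindent\emph{Keywords:} Cantor-type distributions, monopoly pricing, mean residual life function, NP-hardness, Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A model of demand uncertainty is useful to a seller only if a price can be extracted from it. The usual way to ensure this is a shape condition on the distribution that makes the expected profit unimodal, such as an increasing generalized failure rate \citep{La06} or, for linear demand, a decreasing generalized mean residual life \citep{Le20}. Distributions that live on Cantor sets arise in simple dynamic economies \citep{Mit04}, but they lie outside this theory. It is then natural to ask whether their recursive structure can do the work that is usually done by unimodality.

\citet{Le21} gave evidence that it can. When demand at price $x$ is $(X-x)_+$ and production is costless, every optimal price is a fixed point of the \emph{mean residual life} (MRL) function of $X$. They located this fixed point in closed form for the Cantor distribution and for the $p$-singular family of \citet{Man83} and \citet{Ch91}. On this basis, they proposed Cantor-type distributions as a tractable model of markets with recurrent bandwagon effects. Their calculation concerns one family of distributions at zero cost, and leaves open how far this tractability extends.

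In the present paper, we address this question for general Cantor-type distributions and arbitrary unit costs. A distribution in our class is described by $n$ \emph{stages}. Each stage splits the current range of demand into a bounded number of disjoint intervals and assigns probabilities to them. The intervals and the probabilities may change from one stage to the next. We obtain the following results.
\begin{itemize}[noitemsep,leftmargin=0.4cm]
\item For rational data, an optimal price can be computed exactly in time $2^{O(\sqrt n)}$ times a polynomial in the input length, although the profit function consists of exponentially many quadratic pieces. The problem is NP-hard already at zero cost and with three intervals per stage, even if an error of $1/30$ in the price is allowed. Under the Exponential Time Hypothesis (ETH), the exponent $O(\sqrt n)$ cannot be improved to $o(\sqrt n)$, cf.\ Theorem~\ref{thm:main}.
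\item Suppose that the same stage is repeated indefinitely, so that the distribution is self-similar. Then the optimal prices form a set of dimension zero whenever the optimal profit is positive. For a fixed rational stage, the time needed to compute the optimal profit is quasi-polynomial in the number of required digits, cf.\ Theorem~\ref{thm:extension}.
\item For every continuous singular distribution on $[0,1]$, there are costs at which the MRL equation has uncountably many solutions and only one of them is optimal. There are also infinitely many costs at which the optimal price is not unique, cf.\ Proposition~\ref{prop:cost}.
\end{itemize}

The closest hardness result that we know is due to \citet{Das12}. They show that it is \#P-hard to price a single item when the buyer's value is a sum of independent attributes. There, the contributions of different attributes overlap, and computing the probability of a sale is already a counting problem. They conclude that a complexity theory of pricing should account for the complexity of the distribution itself. Our instances have no overlaps and their expected demand is easy to evaluate, so the difficulty lies entirely in the optimization. Exact maximization of fractal functions has been studied for the Takagi function by \citet{Ka59} and for the whole Takagi class by \citet{Han20}. In that class, a maximizer can be found greedily, one digit at a time. Theorem~\ref{thm:main} shows that no efficient rule of this kind exists for the monopolist's profit unless $\mathrm P=\mathrm{NP}$.

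Our algorithm is a dynamic program that discards dominated partial solutions, in the spirit of \citet{Nem69}. Its analysis combines two classical ideas: functions that cross only a few times cannot alternate often on their lower envelope \citep{Dav65}, and the double counting of \citet{Kov54}. The lower bound rests on a family of parabolas, each tangent to a fixed convex curve at two points, that reproduces itself exactly under a suitable magnification at either point. One magnification processes one item of a \textsc{Subset Sum} instance and uses one stage per bit. This is why the square root appears in the lower bound as well.

\section{The complexity of pricing under Cantor-type distributions}
\label{sec:main}

A \emph{stage} is a finite list of at least two nonconstant affine maps $S_i:[0,1]\to[0,1]$ with pairwise disjoint images, together with probabilities $p_i>0$ that sum to $1$. The images are the \emph{pieces} of the stage, and the maps may be decreasing. Given $n$ stages, we draw an index $\xi_j$ from each stage $j$ independently. We also take an independent random variable $Y\in[0,1]$, called the \emph{tail}. We say that
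\begin{equation}\label{eq:X}
X=S^1_{\xi_1}\circ S^2_{\xi_2}\circ\dots\circ S^n_{\xi_n}(Y)
\end{equation}
has a \emph{Cantor-type distribution with $n$ stages}. A seller with unit cost $c\in[0,1)$ who charges $x\in[0,1]$ earns the expected profit
\[
\Pi(x):=(x-c)\,\ex(X-x)_+ .
\]
We write $\Pi^*:=\max\Pi$ and call the maximizers \emph{optimal prices}. The ETH states that, for some $\delta>0$, 3-SAT on $l$ variables cannot be solved in time $2^{\delta l}$ times a polynomial \citep{Imp01}.

\begin{theorem}\label{thm:main}
Fix $k\ge3$. Consider inputs of bit length $N$ that consist of a rational cost and $n$ stages with rational data and at most $k$ pieces each, and let $Y=0$. Then
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\Pi$ can be evaluated at rational prices in polynomial time, and $\Pi^*$ and an optimal price can be computed exactly in time $2^{O(\sqrt n)}N^{O(1)}$,
\item it is NP-complete to decide whether $\Pi^*\ge\kappa$ for a given rational $\kappa$, and it is NP-hard to find a number within distance $1/30$ of an optimal price,
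\item under the ETH, neither problem in (ii) can be solved in time $2^{o(\sqrt n)}N^{O(1)}$.
\end{enumerate}
The lower bounds hold already for $k=3$ and $c=0$. They remain valid for every other fixed tail, in particular when $Y$ has the Cantor distribution and $X$ is continuous singular.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}--(i)]
For a word $w=i_1\dots i_j$ with $0\le j\le n$, let $S_w:=S^1_{i_1}\circ\dots\circ S^j_{i_j}$ and $I_w:=S_w[0,1]$. Let $r_w$ be the slope of $S_w$ and $p_w$ the probability of $w$. For words of equal length, $w'\succ w$ means that $I_{w'}$ lies to the right of $I_w$. Let $Y_j$ be defined as in \eqref{eq:X} with the first $j$ stages omitted. We condition on the first $j$ indices and use the identity $(rz)_+=|r|z_++\min(r,0)z$. For $y\in[0,1]$, this gives
\begin{equation}\label{eq:local}
\ex(X-S_wy)_+=\ell_w(y)+p_w|r_w|\,\ex(Y_j-y)_+,
\end{equation}
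where $\ell_w$ is the affine function
\begin{equation}\label{eq:ell}
\ell_w(y):=\sum_{w'\succ w}p_{w'}\bigl(S_{w'}(\ex Y_j)-S_wy\bigr)+p_w\min(r_w,0)\,(\ex Y_j-y).
\end{equation}
The same formula, applied to $Y_j$ and its first stage, shows that $\ell_{wi}$ can be computed from $\ell_w$. Hence, every $\ell_w$ is computable in polynomial time. To evaluate $\Pi(x)$, we apply \eqref{eq:local} to the longest word $w$ with $x\in I_w$. Then either $j=n$ or $y$ lies in no piece of stage $j+1$, and in both cases $\ex(Y_j-y)_+$ is explicit.

Now fix a target profit $\kappa>0$. For $y\in[0,1]$ with $S_wy>c$, we define the scaled shortfall
\begin{equation}\label{eq:phi}
\phi_w(y):=\frac{\kappa-\Pi(S_wy)}{p_w|r_w|\,(S_wy-c)}
=\frac1{p_w|r_w|}\left(\frac{\kappa}{S_wy-c}-\ell_w(y)\right)-\ex(Y_j-y)_+ ,
\end{equation}
and we put $\phi_w(y):=+\infty$ if $S_wy\le c$. Thus, $\Pi(S_wy)\ge\kappa$ if and only if $\phi_w(y)\le0$. The last term in \eqref{eq:phi} is the same for all words of length $j$. Two such words can therefore be compared by comparing two explicit rational functions.

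We say that $w$ \emph{leads} at $y$ if $\phi_w(y)$ is finite and minimal among the words of the same length. The lexicographically first word that leads at $y$ \emph{wins} at $y$. Let $\Lc_j$ and $\Wc_j\subseteq\Lc_j$ be the sets of words of length $j$ that lead and win, respectively, at some point. For a continuation $u$ of $w$, let $S_u,p_u,r_u$ be formed from the stages $j+1,j+2,\dots$. Then $\phi_{wu}=(\phi_w\circ S_u)/(p_u|r_u|)$ for every $w$, and so
\begin{equation}\label{eq:heredity}
\text{if $wu$ leads (wins) at $y$, then $w$ leads (wins) at $S_uy$.}
\end{equation}

By \eqref{eq:heredity}, the sets $\Wc_j$ can be built one after the other. In Appendix~\ref{app:algorithm}, we show that this yields $\Pi^*$ and an optimal price in time polynomial in $N$ and $\max_{j,\kappa}|\Wc_j|$. By Lemma~\ref{lem:seven},
\[
|\Wc_{j+L}|\le 6\,|\Wc_j|+k^{7L}\qquad\text{whenever } j+L\le n .
\]
We take $L=\lceil\sqrt n\,\rceil$ and start from $|\Wc_j|\le k^L$ for $j<L$. By induction, $|\Wc_j|\le 7^{j/L}k^{7L}=2^{O(\sqrt n)}$ for all $j\le n$.
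\end{proof}

For the lower bounds, we need two definitions. A \emph{convex chain} is a set of points $(v_0,z_0),\dots,(v_K,z_K)$ with $v_0<\dots<v_K$ whose edge slopes $s_i:=(z_i-z_{i-1})/(v_i-v_{i-1})$ are strictly increasing. A map of the plane is \emph{triangular} if it has the form
\[
(v,z)\mapsto(\alpha v+\alpha',\ \beta z+\beta'v+\beta''),\qquad \alpha\ne0,\ \beta>0 .
\]
Triangular maps form a group and take convex chains to convex chains.

\begin{proof}[Proof of Theorem~\ref{thm:main}--(ii) and (iii)]
The decision problem is in NP, since $\Pi$ can be evaluated in polynomial time and some optimal price has polynomial length, cf.\ Appendix~\ref{app:algorithm}. For hardness, we reduce from \textsc{Subset Sum}: given positive integers $a_1,\dots,a_J$ and an integer $0\le a^*\le\sum_j a_j<2^B$, is $a^*$ the sum of some of the $a_j$? This problem is NP-complete. Under the ETH, it cannot be solved in time $2^{o(J)}$ even if $B=O(J)$. This follows from the textbook reduction from 3-SAT \citep[Section 34.5]{Cor09} and the sparsification lemma of \citet{Imp01}.

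Let $n:=J(B+3)$ and $f(v,z):=\frac e2v^2-\sinh1+1-z$. Lemma~\ref{lem:chain} provides, in polynomial time, a rational $\Delta\in[2^{-O(n)},1]$, a rational point $o$ and rational triangular maps $\Phi_{i,0},\Phi_{i,1}$, $1\le i\le n$, with the following properties. The $2^n$ points
\begin{equation}\label{eq:points}
\Phi_{1,\omega_1}\circ\dots\circ\Phi_{n,\omega_n}(o),\qquad\omega\in\{0,1\}^n,
\end{equation}
form a convex chain $P\subset[-1,1]^2$ with slopes in $[-4,4]$. Points whose labels $\omega$ have a given prefix are consecutive in $P$. Finally,
\begin{equation}\label{eq:gap}
\max_P f\ge-\Delta/8\ \text{ for a yes-instance},\qquad \max_Pf\le-7\Delta/8\ \text{ for a no-instance}.
\end{equation}
We turn $P$ into a market in three steps. In the first two, we allow stages to contain constant maps.

\medskip\noindent\emph{Step 1: from the chain to stages.}
To a convex chain $Q$, we attach the measure $\mu_Q$ that puts mass $v_i-v_{i-1}$ at the slope $s_i$. If $\Phi$ is triangular, then $\mu_{\Phi Q}$ is $|\alpha|$ times the image of $\mu_Q$ under $s\mapsto(\beta s+\beta')/\alpha$. Let $Q_n:=\{o\}$ and $Q_{i-1}:=\Phi_{i,0}Q_i\cup\Phi_{i,1}Q_i$, so that $Q_0=P$. A triangular map takes $Q_{i-1}$, and each of its two halves, onto a run of consecutive points of $P$. Hence, $Q_{i-1}$ is a convex chain whose halves are joined by a single edge. It follows that $\mu_{Q_{i-1}}$ consists of two weighted affine copies of $\mu_{Q_i}$ and one atom strictly between them.

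For $i\le n-2$, the measure $\mu_{Q_i}$ has at least three atoms. We normalize it to a probability measure whose support has convex hull $[0,1]$. The decompositions above then become $n-2$ stages with three maps each, of which the middle one is constant. One more stage, with three constant maps, describes $\mu_{Q_{n-2}}$. These $n-1$ stages generate the normalization of $\mu_P$. They are rational, and they can be computed in polynomial time by tracking the two end points and the two extreme slopes of each $Q_i$.

\medskip\noindent\emph{Step 2: the market.}
Let $(v_i,z_i)$, $0\le i\le K$, be the points of $P$. Let $\eta$ be $\Delta$ times a sufficiently small positive rational constant, and let $\theta$ be a rational with $|\theta-1/e|\le\eta$. Put
\[
q_i:=\tfrac12+\eta v_i,\qquad E_i:=\tfrac14\bigl(1+\eta v_i-\theta\eta^2z_i\bigr).
\]
We define a random variable $X_0$ that takes
\begin{itemize}[noitemsep]
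\item the value $E_0/q_0=\frac12+O(\eta)$ with probability $q_0$,
\item the value $\frac14(1-\theta\eta s_i)$ with probability $\eta(v_i-v_{i-1})$, for $1\le i\le K$,
\item a value $x_-=\frac{\sqrt2-1}{2}+O(\eta)$, specified below, with probability $1-q_K$.
\end{itemize}
This adds one outer stage with three maps to those of Step 1, so $X_0$ has $n$ stages. The values are listed in decreasing order. The $i+1$ largest of them have total probability $q_i$ and contribute $E_i$ to the mean. Hence, at zero cost the profit function of $X_0$ is
\[
\Pi_0(x)=\max\Bigl\{0,\ \max_{0\le i\le K}x(E_i-q_ix),\ x(\ex X_0-x)\Bigr\}.
\]
Let $\kappa_0:=\frac1{32}+\frac{\eta^2}{16e}(\sinh1-1)$ and $g:=\frac{\eta^2\Delta}{16e}$. The parabola with index $i$ peaks at $E_i/(2q_i)=\frac14+O(\eta)$, with height
\[
\frac{E_i^2}{4q_i}=\frac{(1+\eta v_i-\theta\eta^2z_i)^2}{32\,(1+2\eta v_i)}
=\frac{1+\eta^2(v_i^2-2z_i/e)}{32}+O(\eta^3)=\kappa_0+\frac{\eta^2}{16e}f(v_i,z_i)+O(\eta^3).
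\]
By \eqref{eq:gap} and the choice of $\eta$, the largest of these heights is at least $\kappa_0-0.2g$ for a yes-instance and at most $\kappa_0-0.8g$ for a no-instance.

The last parabola has height $(\ex X_0)^2/4$, where $\ex X_0=E_K+(1-q_K)x_-$. We choose a rational $x_-$ of length $O(n)$ for which this height lies between $\kappa_0-0.55g$ and $\kappa_0-0.45g$. Then $\ex X_0=\sqrt2/4+O(\eta)$. Thus, $x_-$ has the size announced above, and the last parabola peaks at $\sqrt2/8+O(\eta)$.

\medskip\noindent\emph{Step 3: removing the constant maps.}
We replace every constant map by an affine map onto a rational interval in $[0,1]$ that contains its value. These intervals are taken shorter than $0.01g$, and short enough for the pieces to remain disjoint. Let $X$ be the resulting random variable, with an arbitrary tail. Before the replacement, every sequence of indices selected at least one constant map. The maps that precede the first of these are unchanged and $1$-Lipschitz. Hence, $|X-X_0|\le0.01g$ and $|\Pi-\Pi_0|\le0.01g$ on $[0,1]$.

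Choose a rational $\kappa$ of length $O(n)$ between $\kappa_0-0.4g$ and $\kappa_0-0.3g$. Then $\Pi^*\ge\kappa$ if and only if we started from a yes-instance. Next, let $x$ be an optimal price for $X$, so that $\Pi_0(x)\ge\max\Pi_0-0.02g$. By the heights found in Step 2, the parabola that attains $\Pi_0(x)$ has an index $i\le K$ for a yes-instance and is the last one for a no-instance. Its value at $x$ is within $0.02g$ of its height, so $x$ is within $O(\sqrt g)=O(\eta)$ of its peak. Therefore,
\[
x=\tfrac14+O(\eta)\ \text{ for a yes-instance},\qquad x=\tfrac{\sqrt2}8+O(\eta)\ \text{ for a no-instance}.
\]
Since $\frac14-\frac{\sqrt2}{8}>\frac2{30}$, this proves (ii). If $B=O(J)$, then $n=O(J^2)$ and $N=J^{O(1)}$, which proves (iii).
\end{proof}

\begin{remark}
The function $\Pi$ is Lipschitz, so a grid search approximates $\Pi^*$ within $2^{-b}$ by $O(2^b)$ evaluations. The lower bounds therefore concern the location of the optimal price and the computation of $\Pi^*$ to high precision. They do not prevent the seller from earning a nearly optimal profit. For an infinite sequence of rational stages with at most $k$ pieces, all of length at most a fixed $\rho<1$, we may truncate after $O(b)$ stages and apply Theorem~\ref{thm:main}--(i). This replaces the factor $2^b$ of the grid search by $2^{O(\sqrt b)}$.
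\end{remark}

\section{Extension: self-similar Cantor-type distributions}
\label{sec:extension}

We call $X$ \emph{self-similar} if it is obtained by repeating one stage indefinitely. Equivalently, \eqref{eq:X} holds for every $n$, with identical stages and with $Y$ distributed as $X$. Every such $X$ is continuous singular. The $p$-singular distribution corresponds to the maps $y/3$ and $1-y/3$ with probabilities $1/(p+1)$ and $p/(p+1)$. The next theorem shows that repetition limits both the size of the set of optimal prices and the work needed to compute the optimal profit.

\begin{theorem}\label{thm:extension}
Let $X$ be self-similar, let $H$ be the maximum of its support, and let $0\le c<H$. For $0<\delta<1/100$, let $\mathcal N(\delta)$ be the least number of intervals of length $\delta$ that cover the set of optimal prices. Then, with constants that depend only on the stage,
\begin{enumerate}[label=(\roman*),noitemsep]
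\item $\mathcal N(\delta)\le\exp\bigl(C\sqrt{\log(1/\delta)}\bigr)$, and so the set of optimal prices has Hausdorff and box dimension zero,
\item if the stage is rational, then $\mathcal N(\delta)\le\exp\bigl(C(\log\log(1/\delta))^2\bigr)$,
\item if the stage is rational and $c$ is a rational of bit length $N$, then for every $b\ge2$ we can approximate $\Pi^*$ within $2^{-b}$, and find a price $x$ with $\Pi(x)\ge\Pi^*-2^{-b}$, in time $b^{O(\log b)}N^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof is given in Appendix~\ref{app:extension}. Statement (i) needs no arithmetic assumption on the stage or the cost. In contrast, the set of maximizers of the Takagi function has dimension $1/2$ \citep{Ka59}. The algorithm in (iii) is that of Theorem~\ref{thm:main}, and only its analysis changes. In particular, the problem in (iii), with $b$ given in unary, is not NP-hard unless all of NP can be solved in quasi-polynomial time.
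\end{remark}

\section{An application: the MRL pricing rule with production costs}
\label{sec:application}

Let $X\in[0,1]$ have a continuous distribution function $F$. Let $\F:=1-F$ and let $H$ be the maximum of the support. For $x<H$, the MRL function is $\m(x):=\ex(X-x\mid X>x)$. If $0\le c<H$, then every optimal price lies in $(c,H)$ and satisfies $\Pi'(x)=0$, i.e.,
\begin{equation}\label{eq:foc}
\m(x)=x-c .
\end{equation}
For $c=0$, this is the fixed point equation of \citet{Le21}. The following statement holds for all continuous singular distributions, whether of Cantor type or not. Its first part uses a classical argument on level sets of nowhere monotone functions, cf.\ \citet{Ga63}.

\begin{proposition}\label{prop:cost}
Let $F$ be continuous singular. Then
\begin{enumerate}[label=(\roman*),noitemsep]
\item there is a nonempty open set $U\subset(0,H)$ such that, for all $c\in U$ outside a set of first category, equation \eqref{eq:foc} has uncountably many solutions and exactly one of them is optimal,
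\item if $x^*(c)$ is an optimal price for each $c\in[0,H)$, then $x^*(c)-c/2$ is a nondecreasing pure jump function with infinitely many jumps. At each jump, the optimal price is not unique.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M(x):=x+\m(x)=\ex(X\mid X>x)$ for $x<H$. This function is continuous and satisfies $dM=(\m/\F)\,dF$, so it is nondecreasing and singular. Equation \eqref{eq:foc} reads $\psi(x)=c$, where $\psi(x):=2x-M(x)$. Moreover, $\Pi^*$ is a convex function of $c$, and $-\ex(X-x)_+$ is a subgradient whenever $x$ is optimal. Since $\ex(X-x)_+$ is strictly decreasing on $[0,H]$, the function $x^*(c)$ is nondecreasing, and the optimal price is unique for all but countably many $c$.

For (i), call $[x_1,x_2]\subset(0,H)$ a \emph{descent} for $c$ if its end points are rational and $\psi(x_1)>c>\psi(x_2)$. Let $U$ be the open set of costs $c>0$ that have a descent. The function $\psi$ is not nondecreasing on any left neighborhood of $H$. Otherwise, $M$ would be Lipschitz there and hence constant, and $F$ would be constant too. As $\psi(x)\to H$ for $x\to H$, the set $U$ is nonempty.

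Fix rational $x_1<x_2$ and a nonempty open interval $V\subset(\psi(x_2),\psi(x_1))$. The set $\psi^{-1}(V)\cap(x_1,x_2)$ contains an interval, and $\psi'=2$ almost everywhere. This set therefore contains rationals $y_1<y_2$ with $\psi(y_1)<\psi(y_2)$. For every $c$ strictly between these two values, $[x_1,y_1]$ and $[y_2,x_2]$ are disjoint descents. Hence, the costs for which $[x_1,x_2]$ is a descent that does not contain two disjoint descents form a nowhere dense set. Outside the union of these countably many sets, every descent contains two disjoint descents. Each descent meets the closed set $\psi^{-1}(c)$, so the resulting binary tree of descents yields uncountably many solutions.

For (ii), let $x$ be optimal at cost $c$. Then $\ex(X-y)_+\le\Pi^*/(y-c)$ for all $y>c$, with equality at $y=x$. Taking second differences at $x$, we get
\[
\tfrac h2\,\mathbb P\bigl(|X-x|\le\tfrac h2\bigr)\le\ex\bigl(h-|X-x|\bigr)_+=O(h^2)\qquad\text{as }h\to0^+ .
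\]
Thus, the distribution has finite upper density at $x$. A singular measure has infinite density almost everywhere with respect to itself. Hence, the range of $x^*$ is null for $dF$, and its image under $M$ is Lebesgue null. A monotone function whose range is Lebesgue null increases only by jumps. This applies to $x^*(c)-c/2=M(x^*(c))/2$. This function is smaller than $H/2$ and tends to $H/2$ as $c\to H$, so it has infinitely many jumps. By continuity of the profit, one-sided limits of optimal prices are optimal.
\end{proof}

\begin{application}
Consider a market with recurrent bandwagon effects that is modelled by a $p$-singular distribution. At zero cost, \citet{Le21} obtain the price $\frac16+\frac{5p+4}{12(2p+1)}$ from the fixed point equation. By Proposition~\ref{prop:cost}--(i), for every $p>0$ there are positive costs at which the same approach leaves the seller with uncountably many candidates. For rational $p$ and $c$, Theorem~\ref{thm:extension}--(iii) provides a substitute with a worst-case guarantee. Proposition~\ref{prop:cost}--(ii) describes the comparative statics: one half of any cost increase is passed on to the consumers gradually, and all further price increases occur in jumps. If the location and intensity of the bandwagon effects may vary freely between scales, then Theorem~\ref{thm:main} applies instead, and even a rough estimate of the optimal price is NP-hard to obtain.
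\end{application}

\section{Conclusions}
\label{sec:conclusions}

In this paper, we studied monopoly pricing under linear demand with a Cantor-type intercept. For $n$ rational stages with a bounded number of pieces, at least three being allowed, the problem is NP-hard. Under the ETH, its complexity is $2^{\Theta(\sqrt n)}$ up to polynomial factors. Hence, disjointness of the pieces makes the profit easy to evaluate and yields a subexponential algorithm, but not a polynomial one unless $\mathrm P=\mathrm{NP}$. For a fixed rational self-similar distribution, quasi-polynomial time suffices at every rational cost. This supports, in a precise sense, the view of \citet{Le21} that such distributions are tractable.

Three questions remain open. We do not know whether a self-similar distribution always has finitely many optimal prices when $\Pi^*>0$, whether the running time in Theorem~\ref{thm:extension}--(iii) can be made polynomial, or whether the lower bounds of Theorem~\ref{thm:main} hold with two pieces per stage.

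\appendix
\section{Appendix}

\subsection{Omitted Materials: Section 2}

The upper bound in Theorem~\ref{thm:main} uses Lemma~\ref{lem:seven}, which holds for real data and for any tail. The lower bounds use Lemma~\ref{lem:chain}.

\begin{lemma}\label{lem:seven}
Let $j+L\le n$ and $\kappa>0$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Let $w,w'$ have length $j$. If there are seven continuations $u$ of length $L$ with $wu,w'u\in\Lc_{j+L}$, then $\phi_w\equiv\phi_{w'}$ and $S_w^{-1}(c)=S_{w'}^{-1}(c)$, where the maps are extended affinely to $\mathbb R$.
\item $|\Wc_{j+L}|\le6\,|\Wc_j|+k^{7L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the seven intervals $S_u[0,1]$ are disjoint. By \eqref{eq:heredity}, each contains a point at which $w$ leads and a point at which $w'$ leads. The sets on which $\phi_w$ and $\phi_{w'}$ are finite are intervals, so both functions are finite on the five middle ones. By \eqref{eq:phi}, on these we have
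\[
\phi_w(y)-\phi_{w'}(y)=\frac{R(y)}{(S_wy-c)(S_{w'}y-c)},
\]
where the denominator is positive and $R$ is a polynomial of degree at most $3$. We can therefore choose $y_1<\dots<y_5$ with $(-1)^iR(y_i)\ge0$. The fourth divided difference $\sum_iR(y_i)/\prod_{l\ne i}(y_i-y_l)$ is zero, and its terms are all nonpositive. Hence, every $R(y_i)$ vanishes and $R\equiv0$. The two rational functions in \eqref{eq:phi} then coincide. They have the same pole, and their residues show that $r_w$ and $r_{w'}$ have the same sign. Thus, $\phi_w$ and $\phi_{w'}$ are also infinite on the same set.

For (ii), let $d_w$ be the number of continuations $u$ with $wu\in\Wc_{j+L}$. By \eqref{eq:heredity}, $|\Wc_{j+L}|=\sum_{w\in\Wc_j}d_w$. If $\phi_w\equiv\phi_{w'}$, then the lexicographically later of the two words never wins. Hence, by (i), any set of seven continuations is available to at most one $w\in\Wc_j$, and $\sum_w\binom{d_w}7\le k^{7L}$. The claim follows from $d\le6+\binom d7$.
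\end{proof}

\begin{lemma}\label{lem:chain}
Let $a_1,\dots,a_J$ and $a^*\le\sum_ja_j<2^B$ be an instance of \textsc{Subset Sum}, and let $n=J(B+3)$. In polynomial time, we can compute a rational $\Delta\in[2^{-O(n)},1]$, a rational point $o$ and rational triangular maps $\Phi_{i,0},\Phi_{i,1}$, $1\le i\le n$, such that
\begin{enumerate}[label=(\roman*),noitemsep]
\item the points \eqref{eq:points} are distinct and form a convex chain $P\subset[-1,1]^2$ with slopes in $[-4,4]$,
\item the points whose labels have a given prefix are consecutive in $P$,
\item the inequalities \eqref{eq:gap} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau:=2^{-B-2}$ and $\epsilon:=\gamma\tau^2$, where $\gamma>0$ is a sufficiently small rational constant. In Steps 1--5, all implied constants are absolute and independent of $\gamma$. We work with real coefficients and round them in Step 6.

\medskip\noindent\emph{Step 1: a family of parabolas.}
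For real $t,u$ and $\chi=\pm1$, let
\[
f_t(v,z):=\tfrac12e^tv^2-\sinh t+t-z,\qquad \Gamma_\chi(u):=\bigl(\chi(1-e^{-u}),\ e^{-u}-1+u\bigr).
\]
Then $f=f_1$. Substitution gives $f_u(\Gamma_\chi(u))=0$. Since $\cosh t-1=\frac12e^t(1-e^{-t})^2$, we also have
\[
\frac{\partial}{\partial t}f_t(\Gamma_\chi(u))=\tfrac12e^t\bigl[(1-e^{-u})^2-(1-e^{-t})^2\bigr].
\]
Integrating from $u$ to $t$, we find an absolute constant $\gamma_1>0$ such that
\begin{equation}\label{eq:tangent}
f_t(\Gamma_\chi(u))\le-\gamma_1(t-u)^2\qquad\text{for } t,u\in[\tfrac12,\tfrac32].
\end{equation}
Thus, the parabola $f_t=0$ touches each of the arcs $\Gamma_+$ and $\Gamma_-$ at $u=t$. The parameter $t$ will store a partial sum, and the two arcs will correspond to taking or omitting the next item.

\medskip\noindent\emph{Step 2: an exact magnification.}
For $h\in[\frac74,\frac94]$, let $\lambda:=(1+\epsilon^2e^{-h})^{1/2}$ and $\nu:=(1+\epsilon^2e^{h})^{1/2}$. We define the triangular maps
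\begin{align*}
Z_h(v,z)&:=\bigl(\sigma,\ \epsilon^2(z-h)-\lambda\sigma\bigr),\qquad\text{where }\sigma:=\nu-\epsilon e^{h/2}v,\\
R_u(v,z)&:=\bigl(e^{-u}v,\ z+(1+\epsilon^2)u\bigr),\\
A_{h,\chi}(v,z)&:=\bigl(\chi(\lambda-v),\ z+\nu v\bigr).
\end{align*}
They satisfy $R_uR_{u'}=R_{u+u'}$ and
\[
A_{h,\chi}R_uZ_h(v,z)=\bigl(\chi(\lambda-e^{-u}\sigma),\ \epsilon^2(z-h)-\lambda\sigma+(1+\epsilon^2)u+\nu e^{-u}\sigma\bigr).
\]
When we substitute this point in $f_u$, the terms $\lambda\sigma$ cancel and we obtain
\begin{align}
f_u\bigl(A_{h,\chi}R_uZ_h(v,z)\bigr)
&=\tfrac12e^u(\lambda^2-1)+\tfrac12e^{-u}\bigl[(\sigma-\nu)^2-(\nu^2-1)\bigr]+\epsilon^2(h-u-z)\nonumber\\
&=\epsilon^2\Bigl[\tfrac12e^{u-h}+\tfrac12e^{h-u}(v^2-1)+h-u-z\Bigr]=\epsilon^2f_{h-u}(v,z).\label{eq:identity}
\end{align}

\medskip\noindent\emph{Step 3: the chain.}
Let $G:=\{1+\tau i: i\in\mathbb Z,\ -2^B\le i<2^B\}\subset[\frac34,\frac54]$. For $1\le j\le J$, put
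\[
h(j,+1):=2+(-1)^j\tau a_j,\qquad h(j,-1):=2,\qquad t^*:=1+(-1)^J\tau a^*\in G .
\]
For $\chi,\chi'\in\{\pm1\}$ and $u\in G$, let
\[
\tilde u:=u+(\chi'-\chi)\tau/4\in[\tfrac12,\tfrac32],\qquad T^j_{\chi,u,\chi'}:=A_{h(j,\chi),\chi}\,R_{\tilde u}\,Z_{h(j,\chi')} .
\]
We need two separate signs because the factors in \eqref{eq:points} are chosen independently. The shift in $\tilde u$ will penalize the choice $\chi'\neq\chi$. Let $o:=\Gamma_+(t^*)$, and define
\[
P_J:=\{o\},\qquad P_{j-1}:=\bigcup_{\chi,u,\chi'}T^j_{\chi,u,\chi'}P_j .
\]
We record three properties of $T=T^j_{\chi,u,\chi'}$. They follow from the formulas in Step 2, with $h=h(j,\chi')$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $T(v,z)=\Gamma_\chi(\tilde u)+O(\epsilon)$ for $(v,z)\in[-1,1]^2$.
\item $T$ multiplies horizontal distances by $\epsilon e^{h/2-\tilde u}\ge\epsilon/2$.
\item $T$ takes a segment of slope $s$ to one of slope $s_0+\chi\epsilon e^{\tilde u-h/2}s$. Here, $s_0=\chi(e^{\tilde u}-1)+O(\epsilon^2)$ does not depend on $s$, and $e^{\tilde u-h/2}\ge1/2$.
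\end{enumerate}
Both coordinates of $\Gamma_\chi(\tilde u)$ are less than $0.8$ in absolute value. Hence, by (a), every $P_j$ lies in $[-0.9,0.9]^2$.

\medskip\noindent\emph{Step 4: the maximum of $f$ on $P_0$.}
Let $t\in G$. We have $\tilde u=t$ if and only if $\chi'=\chi$ and $u=t$, and in this case \eqref{eq:identity} applies. Otherwise, $|\tilde u-t|\ge\tau/2$. Then \eqref{eq:tangent} and (a) give, for small $\gamma$,
\begin{equation}\label{eq:mismatch}
f_t\bigl(T^j_{\chi,u,\chi'}(v,z)\bigr)\le-\gamma_1\tau^2/4+O(\epsilon)\le-\epsilon\qquad\text{for }(v,z)\in[-1,1]^2 .
\end{equation}
Consider the point of $P_0$ given by the choices $(\chi_j,u_j,\chi'_j)$, $1\le j\le J$. Let $t_0:=1$ and $t_j:=h(j,\chi_j)-t_{j-1}$. By induction,
\[
t_j=1+(-1)^j\tau\sum_{i\le j,\ \chi_i=+1}a_i\ \in G .
\]
If $j$ is the first index with $\tilde u_j\ne t_{j-1}$, then $j-1$ applications of \eqref{eq:identity} and one of \eqref{eq:mismatch} show that $f\le-\epsilon^{2j-1}$ at this point. If there is no such index, then $f$ takes the value $\epsilon^{2J}f_{t_J}(\Gamma_+(t^*))$. This value is $0$ if $t_J=t^*$, and it is at most $-\epsilon^{2J+1}$ otherwise, by \eqref{eq:tangent}. For every choice of the signs $\chi_j$, we can achieve $\tilde u_j=t_{j-1}$ for all $j$. Moreover, $t_J=t^*$ holds exactly when the selected items sum to $a^*$. With $\Delta:=\epsilon^{2J+1}$, we conclude that $\max_{P_0}f=0$ for a yes-instance and $\max_{P_0}f\le-\Delta$ for a no-instance.

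\medskip\noindent\emph{Step 5: convexity.}
We show by downward induction that $P_j$ is a convex chain with slopes in $[-3.9,3.9]$, in which consecutive abscissae and consecutive slopes differ by at least $(\epsilon/2)^{J-j}$. For $j=J$, there is nothing to prove.

Both arcs $\Gamma_\pm$ lie on the graph of $\Lambda(v):=-|v|-\log(1-|v|)$, which satisfies $\Lambda''\ge1$. The tangent slope at $\Gamma_\chi(\tilde u)$ is $\chi(e^{\tilde u}-1)$, and it is less than $3.5$ in absolute value. The \emph{base points} $\Gamma_\chi(\tilde u)$ of distinct triples $(\chi,u,\chi')$ have abscissae at least $e^{-3/2}\tau/2>\tau/10$ apart. Hence, the slope of the chord between two consecutive base points exceeds the tangent slope at the left one by at least $\tau/20$. It falls short of the tangent slope at the right one by at least the same amount.

By (a), the set $P_{j-1}$ consists of one copy of $P_j$ within $O(\epsilon)$ of each base point. By (c), the slopes inside a copy differ from the corresponding tangent slope by $O(\epsilon)$. The slope of the edge that joins two consecutive copies differs from that of the corresponding chord by $O(\epsilon/\tau)=O(\gamma\tau)$. For small $\gamma$, all these errors are below $\tau/100$. The slopes of $P_{j-1}$ are therefore strictly increasing and lie in $[-3.9,3.9]$. The separation bounds follow from (b) and (c) inside the copies, and from the estimates above at the joining edges.

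\medskip\noindent\emph{Step 6: binary choices and rounding.}
Every $u\in G$ has a unique expansion $u=\frac34+\tau\sum_{i=0}^B2^id_i$ with $d_i\in\{0,1\}$. Thus,
\[
T^j_{\chi,u,\chi'}=\bigl(A_{h(j,\chi),\chi}R_{3/4-\chi\tau/4}\bigr)\circ R_{2^B\tau d_B}\circ\dots\circ R_{\tau d_0}\circ\bigl(R_{\chi'\tau/4}Z_{h(j,\chi')}\bigr).
\]
Each of these $B+3$ factors depends on its own binary choice only. This represents $P_0$ in the form \eqref{eq:points}, with $n=J(B+3)$. The sign $\chi$ determines the sign of the abscissa of the base point. For fixed $\chi$, this abscissa is monotone in $\tilde u$, and $\tilde u$ is increasing in the lexicographic order of $(d_B,\dots,d_0,\chi')$. Together with Step 5, this gives (ii).

Finally, we round $o$ and the coefficients of the $2n$ maps to $Cn$ binary digits, keeping the maps triangular. This takes polynomial time. All coefficients are bounded by an absolute constant, so each point \eqref{eq:points} moves by at most $2^{O(n)-Cn}$. Both $\Delta$ and $(\epsilon/2)^J$ are at least $2^{-O(n)}$. Hence, for a large constant $C$, the rounded points retain their order and satisfy (i), and the values of $f$ change by at most $\Delta/8$. By Step 4, this gives (iii).
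\end{proof}

\subsection{Omitted Materials: Section 3}
\label{app:extension}

\begin{lemma}\label{lem:leaders}
Suppose that all $n\ge2$ stages are equal. Then $|\Lc_j|\le2^{O(\sqrt n)}$ for all $j\le n$. If the stage is rational, then $|\Lc_j|\le n^{O(\log n)}$. The constants depend only on the stage, and not on $c$, $\kappa$ or the tail.
\end{lemma}

\begin{proof}
Let the stage have $k$ pieces. Let $\rho<1$ be the largest length of a piece and $\gamma>0$ the smallest distance between two pieces. We call the elements of $\Lc_j$ \emph{leaders}, and we call $(r_w,p_w)$ the \emph{type} of $w$. The type depends only on how often each letter occurs, so words of length $j$ have at most $(j+1)^{k-1}$ types. Distinct words of the same length and type have distinct poles $S_w^{-1}(c)=(c-S_w0)/r_w$. By Lemma~\ref{lem:seven}--(i), any set of seven continuations is therefore available to at most one leader of each type. Counting as in Lemma~\ref{lem:seven}--(ii), we obtain
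\[
|\Lc_{j+L}|\le6\,|\Lc_j|+(j+1)^{k-1}k^{7L}.
\]
The first bound follows by taking $L=\lceil\sqrt n\,\rceil$. For the second bound, let $d\ge2$ be a common denominator of the data of the stage.

\medskip\noindent\emph{Step 1: moving away from the cost.}
Call a word $u$ \emph{regular} if $\min I_u-c\ge\gamma|r_u|$. The interval $I_u$ has distance at least $\gamma|r_u|$ from the interval of every other word of the same length. The interval of every leader meets $(c,\infty)$. Hence, all leaders of a given length, except possibly the leftmost, are regular. The empty word is not regular, and prefixes of leaders are leaders by \eqref{eq:heredity}. Thus, the shortest regular prefix of a regular leader is obtained by adding one letter to an irregular leader. There are at most $kn$ such prefixes.

Fix one of them, $u_0$, and let $K_j$ be the number of leaders that extend $u_0$ by $j$ letters. It suffices to show that $K_j\le n^{O(\log n)}$. Let $u$ be one of these leaders, and let $\varphi(x):=2\kappa/(x-c)^3$. Since $u_0$ is regular,
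\begin{equation}\label{eq:oscillation}
\max_{I_u}\varphi\Big/\min_{I_u}\varphi\le(1+\rho^j/\gamma)^3 .
\end{equation}
Choose $\beta>0$ with $d^{2\beta}\rho<1$. There is a $j_0\ge1/\beta$, depending only on the stage, such that the right side of \eqref{eq:oscillation} is less than $1+d^{-2L}$ whenever $j\ge j_0$ and $1\le L\le\beta j$. We fix such $j$ and $L$.

\medskip\noindent\emph{Step 2: comparing words of the same type.}
For a word $w$, let $q_w:=\sum_{w'\succ w}p_{w'}$. For distinct words $w,w'$ of the same length and type $(r,p)$, let
\[
\sigma(w,w'):=\frac{q_{w'}-q_w}{S_w0-S_{w'}0}>0 .
\]
By \eqref{eq:ell}, the slope of $\ell_w-\ell_{w'}$ is $r(q_{w'}-q_w)$. If both words extend $u$, then \eqref{eq:phi} and the mean value theorem give
\begin{align}
p|r|\,(\phi_w-\phi_{w'})'(y)&=r\left[\frac{\kappa}{(S_{w'}y-c)^2}-\frac{\kappa}{(S_wy-c)^2}+q_w-q_{w'}\right]\nonumber\\
&=r\,(S_w0-S_{w'}0)\,\bigl[\varphi(\zeta)-\sigma(w,w')\bigr]\label{eq:derivative}
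\end{align}
for some $\zeta$ between $S_wy$ and $S_{w'}y$.

Write $w=uv$ and $w'=uv'$, and suppose that $v,v'$ have length at most $L$. We have $q_{uv}=q_u+p_uq_v$ if $r_u>0$, and $q_{uv}=q_u+p_u(1-q_v-p_v)$ if $r_u<0$. Since $p_v=p_{v'}$, it follows that $\sigma(uv,uv')=\sigma(v,v')\,p_u/|r_u|$. Each $\sigma(v,v')$ is a quotient of two positive integers that do not exceed $d^L$. If two such quotients differ, then the larger exceeds the smaller by a factor of at least $1+d^{-2L}$. By \eqref{eq:oscillation}, the interval $\varphi(I_u)$ contains at most one of the values $\sigma(uv,uv')$.

Since $\varphi$ is injective, there is a point $\zeta_u\in I_u$ such that the bracket in \eqref{eq:derivative} can vanish only for $\zeta=\zeta_u$. Consequently, $\phi_{uv}-\phi_{uv'}$ is strictly monotone whenever $I_{uv}$ and $I_{uv'}$ lie strictly on the same side of $\zeta_u$.

\medskip\noindent\emph{Step 3: counting.}
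Call $w$ a \emph{fork} if at least two of the words $wi$ are leaders. By \eqref{eq:heredity}, a fork leads at points on both sides of one of the $k-1$ gaps between consecutive pieces. Suppose that two forks $w,w'$ of equal length do so for the same gap. Then, on each side of that gap, $\phi_w-\phi_{w'}$ takes a value $\le0$ and a value $\ge0$. It is therefore not strictly monotone.

Consider the forks that extend $u$ by $l<L$ letters. By Step 2, there is at most one for each type, each gap and each side of $\zeta_u$. At most one more has an interval that contains $\zeta_u$. Their number is thus at most $2(k-1)(l+1)^{k-1}+1\le2kL^{k-1}$. Each fork raises the number of leaders of the next length by at most $k-1$. Hence, at most $2k^2L^k$ leaders extend $u$ by $L$ letters, and
\[
K_{j+L}\le2k^2L^kK_j\qquad\text{for } j\ge j_0,\ 1\le L\le\beta j .
\]
For $j\le j_0$, we have $K_j\le k^{j_0}$. Every larger $j\le n$ is reached from $j_0$ by $O(\log n)$ applications of this inequality. Therefore, $K_j\le n^{O(\log n)}$.
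\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
Since $c<H$, we have $\Pi^*>0$, and we may take $\kappa=\Pi^*$. Then all $\phi_w$ are nonnegative, and $\phi_w(y)=0$ whenever $S_wy$ is optimal. Hence, $w$ is a leader whenever $I_w$ contains an optimal price. Let $n\ge2$ be the least integer with $\rho^n\le\delta$. Every optimal price lies either in an interval $I_w$ with $w\in\Lc_n$, or in one of the at most $k+1$ components of $I_w\setminus\bigcup_iI_{wi}$ for some $w\in\Lc_j$ with $j<n$. On such a component, $\Pi$ is either zero or a strictly concave quadratic, so the component contains at most one optimal price. Thus,
\[
\mathcal N(\delta)\le|\Lc_n|+(k+1)\sum_{j<n}|\Lc_j| ,
\]
and (i) and (ii) follow from Lemma~\ref{lem:leaders}.

For (iii), we keep $n$ stages and replace the tail by $0$. This changes $X$, and hence $\Pi$, by at most $\rho^n$. An optimal price of the truncated problem therefore earns at least $\Pi^*-2\rho^n$, so it suffices to take $n=O(b)$. Since $\Wc_j\subseteq\Lc_j$, Lemma~\ref{lem:leaders} shows that the algorithm of Appendix~\ref{app:algorithm} solves the truncated problem in time $b^{O(\log b)}N^{O(1)}$.
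\end{proof}

\subsection{Algorithm Implementation}
\label{app:algorithm}

In this section, the data are rational and $Y=0$. The \emph{cells} of a word $w$ of length $j<n$ are the closures of the components of $I_w\setminus\bigcup_iI_{wi}$. A word of length $n$ has the single cell $I_w$. The interior of a cell has probability zero. Hence, on each cell $\Pi$ is a polynomial of degree at most $2$, whose coefficients are computable in polynomial time by \eqref{eq:local}. Its maximum on the cell, and some maximizer, are rationals of length $N^{O(1)}$.

For a rational target $\kappa>0$, the test starts with
\begin{enumerate}[label=I.]
\item $\Wc_0$ consists of the empty word,
\end{enumerate}
and performs the following steps for $j=0,1,\dots,n$:
\begin{enumerate}[noitemsep,label=R\arabic*.]
\item maximize $\Pi$ on every cell of every $w\in\Wc_j$ and record the best price found so far,
\item if $j<n$, list the words $wi$ with $w\in\Wc_j$,
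\item let $\Wc_{j+1}$ consist of the listed words that win at some point against the other listed words.
\end{enumerate}
The test succeeds if the recorded price earns at least $\kappa$.

By \eqref{eq:heredity}, the winner at any point among all words of length $j+1$ is on the list. Hence, R3 computes $\Wc_{j+1}$ correctly. To carry out R3, recall from the proof of Lemma~\ref{lem:seven} that the comparison of two words is determined by the signs of two affine functions and one polynomial of degree at most $3$. We sort the points $0$ and $1$ together with the roots in $[0,1]$ of all those polynomials that are not identically zero. We then find the winner at each of these points and on each interval between them. Root isolation and sign determination for univariate polynomials take polynomial time \citep[Chapter 10]{Bas06}. The test therefore runs in time polynomial in $N$, the length of $\kappa$ and $\max_j|\Wc_j|$.

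If the test succeeds, then $\Pi^*\ge\kappa$. Conversely, let $\Pi(x)\ge\kappa$. Let $w'$ be the longest word with $x\in I_{w'}$, and let $y:=S_{w'}^{-1}(x)$. The word $w$ of the same length that wins at $y$ satisfies $\phi_w(y)\le\phi_{w'}(y)\le0$. Thus, $\Pi(S_wy)\ge\kappa$. The point $S_wy$ lies in a cell of $w$, so the test succeeds.

Finally, consider the set that consists of $0$ and the maxima of $\Pi$ on all cells of all words. It contains $\Pi^*$, and its distinct elements differ by more than $2^{-l}$ for some $l=N^{O(1)}$. We perform $l$ bisection steps on $\kappa\in(0,1)$. The last successful test then returns an optimal price. If no test succeeds, then $\Pi^*=0$ and $x=c$ is optimal.

\end{document}
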